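# Six Rates for the Symmetry Rule in Inferences of Saturated Conditional Independence with Incomplete Random Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

In the known axiomatizations of saturated conditional independence over incomplete random variables, symmetry is the rule that depends on the underlying set $V$ of variables. Koehler and Link gave an axiomatization that needs it at most once, and showed that an earlier one can need it twice. We determine the worst-case number of applications, as a function of $n=|V|$, for every *standard* axiomatization. Such a system consists of triviality, weak union, symmetry, and any rules that combine statements with a common condition by set operations, with set equations as side conditions. The number is $1$, $\log n+O(1)$, $\Theta(\log^2 n)$, $\Theta(\sqrt n)$, $\Theta(n/\log n)$ or $\Theta(n)$. Each rate is attained by a finite axiomatization, and the rate can be read off from tests on at most six variables. For $n\ge3$ the earlier axiomatization needs exactly $n$ applications in the worst case. The classification extends Markov's logarithmic bound on negations in circuits to gates that are partial Boolean functions.

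## 1 INTRODUCTION

Conditional independence describes how a probability distribution decomposes into smaller parts [Dawid (1979); Pearl (1988)]. A statement is *saturated* if it involves all variables under consideration. Saturated conditional independence (SCI) statements have finite axiomatizations [Geiger and Pearl (1993)], also when the random variables are *incomplete*, meaning that their values may be missing [Link (2013)].

The SCI statement $I(Y|X)$ says that, given $X$, the variables in $Y$ are independent of all remaining ones. The symmetry rule exchanges $Y$ with the remaining variables, so it can only be used by someone who knows the whole set $V$ of variables. Koehler and Link (2014) call an axiomatization *conscious of pure implication* if symmetry is only ever needed once, as the last step. They show that Link's axiomatization, in a form denoted by $\mathfrak U_V$, is not conscious. Adding a difference rule yields a conscious axiomatization $\mathfrak C_V$.

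For an illustration, let $V=\{a,b,e,r,s\}$, and suppose that $I(bs|a)$ and $I(br|a)$ are given. The statement $I(b|a)$ follows whatever other variables exist, and $\mathfrak C_V$ infers it without symmetry. In $\mathfrak U_V$ we may apply symmetry to both premises, unite the results to $I(ers|a)$, and apply symmetry again. We will see that no inference by $\mathfrak U_V$ does better than these three applications.

This raises a quantitative question. How often can an axiomatization be forced to use symmetry, and what lies between the best and the worst behavior? We answer it for the *standard* axiomatizations, whose rules besides triviality, weak union and symmetry combine statements with a common condition by set operations. These rules may have set equations, such as disjointness or inclusion, as side conditions. There may be infinitely many rules. Nevertheless, the worst-case number of applications on $n$ variables always has one of six growth rates:

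$$1,\qquad \log n,\qquad \log^2 n,\qquad \sqrt n,\qquad n/\log n,\qquad n .$$

For example, keep triviality, weak union and symmetry. Adding the union rule gives $\mathfrak U_V$ and rate $n$. Adding union and intersection gives rate $\log n$. Adding intersection and the union of *disjoint* sets gives rate $\log^2n$. The rate $\log n$ comes from an argument of Markov (1958). Our main contribution is the three rates strictly between $\log n$ and $n$, and the proof that there are no others.

**Contribution.** In Section 2 we define standard axiomatizations and reduce their inferences to constructions of sets. In Section 3 we assign one of six types to each of them. Sections 4 and 5 establish matching lower and upper bounds for every type. In Section 6 we state the classification, show that all types occur, and find the exact value for $\mathfrak U_V$. Related work is discussed in Section 7, and Section 8 concludes. Logarithms are to base 2.

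## 2 STANDARD AXIOMATIZATIONS

We use the semantics of Koehler and Link (2014). Each variable in a finite set $V$ has a finite domain that contains a marker for missing data. Let $X,Y\subseteq V$ be disjoint, and write $XY$ for their union. A distribution $P$ satisfies $I(Y|X)$ if

$$P(\mathbf x,\mathbf y,\mathbf z)\,P(\mathbf x)=P(\mathbf x,\mathbf y)\,P(\mathbf x,\mathbf z)$$

for all marker-free assignments $\mathbf x$ of $X$ and all assignments $\mathbf y$ of $Y$ and $\mathbf z$ of $V-XY$. We write $\Sigma\models_V\varphi$ if every distribution over $V$ that satisfies $\Sigma$ satisfies $\varphi$. If this holds for every $V$ that contains the variables of $\Sigma$ and $\varphi$, then $\varphi$ is *purely implied*.

An *inference* from $\Sigma$ is a sequence of statements, each of which is in $\Sigma$ or follows from earlier ones by a rule. An *axiomatization* is a set of rules that infers exactly the $V$-implied statements, for every $V$.

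**Table 1: Inference rules**

| Rule | Premises | Conclusion |
|---|---|---|
| triviality $\mathcal T$ | none | $I(\emptyset\mid X)$ |
| weak union $\mathcal W$ | $I(Y\mid X)$ | $I(Y-Z\mid XZ)$ |
| symmetry $\mathcal S_V$ | $I(Y\mid X)$ | $I(V-XY\mid X)$ |
| union $\mathcal U$ | $I(Y\mid X),\ I(Z\mid X)$ | $I(YZ\mid X)$ |
| difference $\mathcal D$ | $I(Y\mid X),\ I(Z\mid X)$ | $I(Y-Z\mid X)$ |

Koehler and Link (2014, Proposition 1, Theorems 5 and 12) show that $\mathfrak U_V=\{\mathcal T,\mathcal W,\mathcal S_V,\mathcal U\}$ and $\mathfrak C_V=\mathfrak U_V\cup\{\mathcal D\}$ are axiomatizations, and that $\{\mathcal T,\mathcal W,\mathcal U,\mathcal D\}$ infers exactly the purely implied statements.

The *pattern* of an element $v$ in sets $Y_1,\dots,Y_k$ is the vector in $\{0,1\}^k$ that records which of them contain $v$. A partial Boolean function $f$ of $k$ arguments *applies* to these sets if every pattern that occurs lies in its domain. In that case $f(Y_1,\dots,Y_k)$ is the set of elements whose pattern is mapped to 1.

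**Definition 1** *Let $f$ be a partial Boolean function that is defined at $(0,\dots,0)$ and has value $0$ there. The* set rule *of $f$ infers $I(f(Y_1,\dots,Y_k)|X)$ from $I(Y_1|X),\dots,I(Y_k|X)$ whenever $f$ applies. A* standard axiomatization *is an axiomatization of the form $\{\mathcal T,\mathcal W,\mathcal S_V\}\cup\mathfrak F$, where $\mathfrak F$ is a finite or infinite set of set rules.*

Equivalently, the conclusion of a set rule is an expression in $\cup,\cap,-$ over the sets $Y_i$, and its side conditions are equations between such expressions. Set rules do not refer to $V$. They are sound for pure implication, because they can be simulated by $\mathcal T$, $\mathcal U$ and $\mathcal D$. Both $\mathfrak U_V$ and $\mathfrak C_V$ are standard.

**Definition 2** *The* symmetry complexity *$s(n)$ of an axiomatization is the least $q$ such that, whenever $|V|=n$ and $\Sigma\models_V\varphi$, some inference of $\varphi$ from $\Sigma$ applies $\mathcal S_V$ at most $q$ times.*

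We now remove the conditions from the problem. Let $U$ be a finite set of *points*, and let $\mathcal A$ be a family of subsets of $U$, called *premises*. Write $\overline B=U-B$. A *construction* from $\mathcal A$ is a sequence of subsets of $U$, each of which is

- $\emptyset$, $U$ or a premise,
- the result of applying a function of $\mathfrak F$ to earlier sets, or
- the complement of an earlier set.

Its *cost* is the number of complement steps. Let $\nu(U,\mathcal A,Y)$ be the least cost of a construction that contains the *target* $Y$.

**Lemma 3** *Let $\varphi=I(Y|X)$, $U=V-X$, and $\mathcal A=\{Y'-X : I(Y'|X')\in\Sigma,\ X'\subseteq X\}$.*

1. *An inference of $\varphi$ by $\{\mathcal T,\mathcal W,\mathcal S_V\}\cup\mathfrak F$ with $q$ applications of $\mathcal S_V$ yields a construction of $Y$ of cost at most $q$.*
2. *A construction of $Y$ of cost $q$ yields such an inference with at most $q+1$ applications, and with at most $q$ if the constant $U$ is not used.*
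3. *$\Sigma\models_V\varphi$ if and only if $Y$ lies in the Boolean algebra generated by $\mathcal A$ on $U$.*

**Proof** No rule makes a condition smaller. Hence we may delete from an inference of $\varphi$ all statements whose condition is not contained in $X$. Replace each remaining $I(Y'|X')$ by $Y'-X$. Then $\mathcal T$ gives $\emptyset$, $\mathcal W$ repeats a set, $\mathcal S_V$ becomes complementation in $U$, and a set rule becomes an application of its function. This proves 1.

For 2, replace each set $B$ by $I(B|X)$. The premises are obtained by $\mathcal W$, the empty set by $\mathcal T$, and $U$ by one application of $\mathcal S_V$ to $I(\emptyset|X)$. Part 3 follows by applying 1 and 2 to $\mathfrak U_V$. ∎

Call $\mathfrak F$ *complete* if every set in the Boolean algebra generated by the premises has a construction. By Lemma 3, this holds exactly when $\{\mathcal T,\mathcal W,\mathcal S_V\}\cup\mathfrak F$ is an axiomatization. Let $\nu(n)$ be the maximum of $\nu(U,\mathcal A,Y)$ over all $|U|\le n$, all $\mathcal A$, and all $Y$ in the generated algebra. Each such instance arises in Lemma 3 with $|V|=n$, by taking $X=V-U$. Therefore

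$$\nu(n)\le s(n)\le \nu(n)+1. \tag{1}$$

In Sections 3 to 5, $\mathfrak F$ is any complete set of partial Boolean functions. The requirement at $(0,\dots,0)$ is not used there.

## 3 FREE OPERATIONS

Let $\mathrm{cl}(\mathcal A)$ be the family of sets that have constructions of cost 0. A family is *closed* if it equals its closure. The *trace* of a set $B$ on $U'\subseteq U$ is $B\cap U'$.

**Lemma 4** *For every map $\pi:U'\to U$, taking preimages turns a construction from $\mathcal A$ into a construction of the same cost from $\{\pi^{-1}(A):A\in\mathcal A\}$. In particular, this holds for taking traces.*

**Proof** The pattern of $v$ in the preimages is the pattern of $\pi(v)$ in the original sets. ∎

Table 2 lists the operations that govern the classification. The symbol $\triangle$ denotes symmetric difference.

**Table 2: Operations on subsets of $U$**

| Operation | Inputs | Side condition | Output | Patterns |
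|---|---|---|---|---|
| complement | $Y$ | none | $\overline Y$ | 2 |
| union | $Y,Z$ | none | $Y\cup Z$ | 4 |
| intersection | $Y,Z$ | none | $Y\cap Z$ | 4 |
| disjoint union $\sqcup$ | $Y,Z$ | $Y\cap Z=\emptyset$ | $Y\cup Z$ | 3 |
| its dual $\sqcap$ | $Y,Z$ | $Y\cup Z=U$ | $Y\cap Z$ | 3 |
| restriction | $A,\overline A,Y$ | none | $A\cap Y$ | 4 |
| merge | $A,\overline A,A\triangle D,A\triangle E$ | $D\cap E=\emptyset$ | $A\triangle(D\cup E)$ | 6 |

Merge combines two disjoint modifications of a *base* $A$ whose complement is also at hand.

The *generic instance* of an operation has one point for each pattern that its inputs can have. The operation is *free* if, on this instance, the output lies in the closure of the inputs. We use Lemma 4 in two directions:

- A free operation can be performed at no cost on every instance that meets its side condition.
- Suppose that a map from the generic instance to $U$ pulls every member of $\mathcal A$ back into the closure of the inputs, and pulls some member of $\mathrm{cl}(\mathcal A)$ back to the output. Then the operation is free.

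On the square $Q=\{0,1\}^2$, let $x$ and $y$ be the sets where the first and second coordinate, respectively, equal 1.

**Lemma 5**

1. *If complement is free, then all operations are free and $\nu(n)=0$.*
2. *If complement is not free, then closure is* monotone: *if every member of $\mathcal A$ that contains $p$ contains $q$, then so does every member of $\mathrm{cl}(\mathcal A)$.*
3. *If merge is free, so are $\sqcup$ and $\sqcap$. If $\sqcup$, $\sqcap$ and restriction are free, so is merge.*
4. *If neither union nor intersection is free, then $\{\emptyset,x,y,Q\}$ is closed.*
5. *If $\sqcap$ is free and restriction is not, then $\{\emptyset,x,\overline x,y,Q\}$ is closed.*

**Proof** Part 1 follows from completeness. For 2, the traces of $\mathcal A$ on $\{p,q\}$ are among $\emptyset,\{q\},\{p,q\}$. A set in the closure with trace $\{p\}$ would make complement free.

For 3, merge with base $\emptyset$ is $\sqcup$, and merge with base $U$ is $\sqcap$. Conversely, let $Y=A\triangle D$ and $Z=A\triangle E$. The output of merge is the disjoint union of

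$$(\overline A\cap Y)\sqcup(\overline A\cap Z)\quad\text{and}\quad A\cap\Big(\big((A\cap Y)\sqcup\overline A\big)\sqcap\big((A\cap Z)\sqcup\overline A\big)\Big).$$

In 4 and 5, complement is not free, so closure is monotone. In 4 the only further candidates for the closure are $x\cup y$ and $x\cap y$, and both are excluded. In 5 they are $x\cap y$, $\overline x\cap y$, $x\cup y$ and $\overline x\cup y$. The last two yield the first two by $\sqcap$ with $\overline x$ or $x$. Either of the first two makes restriction free, after flipping the first coordinate if necessary. ∎

**Definition 6** *The* type *of $\mathfrak F$ is the number of the first condition below that holds, and is 6 if none holds.*

1. *Complement is free.*
2. *Union and intersection are free.*
3. *Merge is free, and so is union or intersection.*
4. *Merge and restriction are free.*
5. *Merge is free.*

Each condition implies the next. This follows from Lemma 5 and the identity $A\cap Y=(\overline A\cup Y)\sqcap A$.

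Replace each $f\in\mathfrak F$ by its dual $\neg f(\neg\,\cdot,\dots,\neg\,\cdot)$, and each set by its complement. This preserves constructions and their costs. It exchanges union with intersection and $\sqcup$ with $\sqcap$, and it maps merge to merge. By this *duality* we may assume in type 3 that intersection is free and union is not.

## 4 LOWER BOUNDS

All lower bounds use an adversary who discards the points on which a complement step was useful. Fix $U$, $\mathcal A$ and a target $Y$.

A *position* is a pair $(U',\mathcal C)$, where $U'\subseteq U$ and $\mathcal C$ is a closed family on $U'$ that contains the traces of all premises but not the trace of $Y$. A *challenge* is a set $B\in\mathcal C$. An *answer* is a position $(U'',\mathcal C')$ with $U''\subseteq U'$ such that $\mathcal C'$ contains $U''-B$ and the traces of all members of $\mathcal C$.

**Lemma 7** *If, starting from some position, the adversary can answer any $r$ successive challenges, then $\nu(U,\mathcal A,Y)>r$.*

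**Proof** Follow a construction of cost at most $r$. At each complement step, use the trace of its argument as the challenge. By Lemma 4, the traces of all sets constructed so far always lie in the current family. Hence $Y$ is not among them. ∎

A challenge whose complement already lies in $\mathcal C$ is answered by keeping the position, so we ignore such challenges. When describing a position, we use the same name for a set and its trace.

**Proposition 8** *If complement is not free, then $\nu(n)\ge\lceil\log n\rceil-1$ for $n\ge3$.*

**Proof** Let $U=\{1,\dots,n\}$, let the premises be the initial segments, and let $Y$ be the set of odd numbers. By monotonicity, an interval of at least three points forms a position together with its initial segments. A challenge cuts the interval in two, and the adversary keeps the longer part. This works $r$ times if $n/2^r>2$. ∎

For type 3 the adversary must survive much longer. The next lemma supplies a family of only $2^{O(h)}$ sets within which one can avoid $h^2$ points that are named one at a time.

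**Lemma 9** *For every $h\ge1$ there is a family $\mathcal L$ of at most $2^{13h}$ subsets of a finite set $\Omega$, closed under intersection and containing $\emptyset$ and $\Omega$, with the following property. Starting from $L=\Omega$, a player can respond $h^2$ times to a given $\omega\in L$ by replacing $L$ with a member of $\mathcal L$ contained in $L-\{\omega\}$. Throughout, $L$ contains two disjoint non-empty members of $\mathcal L$.*

**Proof** Let $\Omega=\{0,\dots,h3^h-1\}$. For $0\le g\le h$, a set of *level* $g$ is a set $T\subseteq\{0,\dots,h3^g-1\}$. It represents

$$[T]_g=\{\omega\in\Omega:\lfloor\omega/3^{h-g}\rfloor\in T\}.$$

For $g<h$, its *refinement* $\{3a,3a+1,3a+2:a\in T\}$ has level $g+1$ and represents the same subset of $\Omega$.

Let $w(T)$ be the product of the gaps between consecutive elements of $T$. Refinement multiplies $w(T)$ by at most $3^{|T|}$. Deleting an element multiplies it by at most 2, since $a+b\le2ab$ for positive integers $a,b$.

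Call $T$ *compact* if $|T|=h$ and $w(T)\le6^h$. Let $\mathcal L$ consist of all $[T]_g$ such that $1\le g\le h$ and $T$ is a subset of the refinement of a compact set of level $g-1$. The set $\{0,\dots,h-1\}$ of level 0 is compact, so $\emptyset,\Omega\in\mathcal L$. For $g\le g'$ we have $[T]_g\cap[T']_{g'}=[T'']_{g'}$ for some $T''\subseteq T'$. Thus $\mathcal L$ is closed under intersection.

The number of gap sequences of compact sets is at most

$$\sum_{a_1,\dots,a_{h-1}\ge1}\Big(\frac{6^h}{a_1\cdots a_{h-1}}\Big)^2\le72^h .$$

Choosing a level, a first element, a gap sequence and a subset of the refinement gives

$$|\mathcal L|\le h\cdot h3^h\cdot72^h\cdot8^h\le2^{13h}.$$

The player begins each level $g=1,\dots,h$ with $L=[T]_g$, where $T$ is the refinement of a compact set. So $|T|=3h$ and $w(T)\le18^h$. Given $\omega$, the player deletes the element of $T$ that represents it. After $h$ deletions, $|T|=2h$ and $w(T)\le36^h$. The weights of the lower and upper halves of $T$ have product at most $36^h$, so one half is compact. If $g<h$, the player continues with the refinement of that half.

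This gives $h^2$ responses. At all times $|T|\ge2$, and single elements of $T$ represent disjoint non-empty members of $\mathcal L$. ∎

**Proposition 10** *In type 3, $\nu(n)=\Omega(\log^2n)$.*

**Proof** Assume that intersection is free and union is not. The points are the members of the family $\mathcal L$ from Lemma 9. The premises are $A_\omega=\{P\in\mathcal L:\omega\in P\}$ for $\omega\in\Omega$. The target is their union, $\mathcal L-\{\emptyset\}$.

For the player's current set $L$, let $U_L=\{P\in\mathcal L:P\subseteq L\}$. Let $\mathcal C_L$ be the family of *filters* of $U_L$. These are the subsets of $U_L$, possibly empty, that are closed upwards and under intersection. Traces of premises and of filters are filters. The trace of the target is not a filter, because it has two disjoint members.

To see that $\mathcal C_L$ is closed, let $B\in\mathrm{cl}(\mathcal C_L)$. By monotonicity, $B$ is closed upwards. Suppose that $P,P'\in B$ but $P\cap P'\notin B$. Map the points $11,10,01,00$ of $Q$ to $L,P,P',P\cap P'$. Every filter pulls back to one of $\emptyset,x\cap y,x,y,Q$, all of which lie in $\mathrm{cl}(\{x,y\})$. But $B$ pulls back to $x\cup y$, so union is free, a contradiction. Hence $(U_L,\mathcal C_L)$ is a position.

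A challenge $B\ne\emptyset,U_L$ has a least member $Z\neq\emptyset$. Give the player any $\omega\in Z$. On the new set $U_L$ the trace of $B$ is empty, so the new position is an answer. Lemma 7 gives $\nu(2^{13h})>h^2$. ∎

**Proposition 11** *In type 4, $\nu(n)=\Omega(\sqrt n)$.*

**Proof** The points are the subsets of $\{1,\dots,m\}$ with at most two elements. The premise $A_i$ consists of the points that contain $i$. The target consists of the point $\emptyset$ alone, and so is the complement of the union of the premises.

For $J\subseteq\{1,\dots,m\}$ with $|J|\ge2$, let $U_J$ consist of the points contained in $J$. Let $\mathcal C_J$ consist of the empty set, $U_J$, and the $A_i$ with $i\in J$.

Let $B\in\mathrm{cl}(\mathcal C_J)$, and let $i\ne j$ be in $J$. By Lemma 5(4), the trace of $B$ on the four points $\emptyset,\{i\},\{j\},\{i,j\}$ is empty, $A_i$, $A_j$, or everything. If $B$ contains the point $\emptyset$, it follows that $B=U_J$. Otherwise $B$ contains at most one singleton, and it contains $\{i,j\}$ exactly when it contains $\{i\}$ or $\{j\}$. So $B\in\mathcal C_J$, and we have a position.

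The challenge $A_i$ is answered by deleting $i$ from $J$. Hence $\nu\big(1+m+\binom m2\big)\ge m-1$. ∎

**Proposition 12** *In type 5, $\nu(n)=\Omega(n/\log n)$.*

**Proof** Let $d\ge3$. The points are the pairs $(w,j)$ with $w\in\{0,1\}^d\cup\{*\}$ and $1\le j\le d$. Let $K_j$ be the set of points with second component $j$. For $w\in\{0,1\}^d$, take the premise

$$A_w=\Big(\bigcup_{j:\,w_j=1}K_j\Big)\ \triangle\ \{(w,1),\dots,(w,d)\}.$$

Two different points $(*,j)$ and $(*,j')$ are separated by $2^{d-1}\ge4$ premises. The point $(w,j)$ is separated from $(*,j)$ by $A_w$ alone. So the premises separate all points, and $Y=\{(*,1)\}$ lies in the algebra they generate.

For non-empty $J\subseteq\{0,1\}^d$, let $U_J$ consist of the points with first component in $J\cup\{*\}$. Let $\mathcal C_J$ consist of all unions of sets $K_j$ and all $A_w$ with $w\in J$. It contains the traces of all premises, but not that of $Y$.

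Let $B\in\mathrm{cl}(\mathcal C_J)$. For $w\in J$ and $j\ne j'$, identify the four points $(*,j),(w,j),(*,j'),(w,j')$ with $Q$ so that $K_j$ becomes $x$ and $A_w$ becomes $y$. By Lemma 5(5), the trace of $B$ on them is one of $\emptyset,x,\overline x,y,Q$.

Consequently, if $B$ separates $(*,j)$ from $(w,j)$ for some $j$, then $B$ agrees with $A_w$ on all points with first component $*$ or $w$. The points with first component $*$ determine $w$, so this happens for at most one $w$. If it happens, then $B=A_w$. If not, then $B$ is a union of sets $K_j$. Thus we have a position.

The challenge $A_w$ is answered by deleting $w$ from $J$, as long as $|J|\ge2$. Hence $\nu(d(2^d+1))\ge2^d$. ∎

**Proposition 13** *In type 6, $\nu(n)=\Omega(n)$. If $\sqcap$ is not free, then on $U=\{0,\dots,m\}$ the target $U-\{0\}$ costs at least $m$ from the premises $U-\{i\}$, $1\le i\le m$.*

**Proof** *Case 1: $\sqcup$ is not free.* Take $U=\{0,\dots,m\}$, premises $\{1\},\dots,\{m\}$, and target $\{0\}$. For non-empty $J\subseteq\{1,\dots,m\}$, let $U_J=J\cup\{0\}$. Let $\mathcal C_J$ consist of $\emptyset$, $U_J$, and the $\{i\}$ with $i\in J$.

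A set in the closure that contains 0 equals $U_J$, by monotonicity. A set in the closure that contains distinct $i,j$ but not 0 would make $\sqcup$ free, by its trace on $\{0,i,j\}$. So $\mathcal C_J$ is closed. The challenge $\{i\}$ is answered by deleting $i$, and the cost is at least $m$.

*Case 2: $\sqcap$ is not free.* This is dual to Case 1, and gives the second claim.

*Case 3: both $\sqcup$ and $\sqcap$ are free.* By Lemma 5(3), restriction is not free. Take points $p_0,\dots,p_m,q_0,\dots,q_m$ with $m\ge3$. Let $K=\{q_0,\dots,q_m\}$, and take the premises $A_i=K\triangle\{p_i,q_i\}$ for $1\le i\le m$. They separate all points. The target is $\{p_0\}$.

For non-empty $J\subseteq\{1,\dots,m\}$, let $U_J$ consist of the points with index in $J\cup\{0\}$. Let $\mathcal C_J$ consist of $\emptyset,K,\overline K,U_J$ and the $A_i$ with $i\in J$.

Let $B\in\mathrm{cl}(\mathcal C_J)$. For each $i\in J$, apply Lemma 5(5) to the points $p_0,q_0,p_i,q_i$, with $K$ as $x$ and $A_i$ as $y$. It follows that $B$ is one of $\emptyset,K,\overline K,U_J$, or that

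$$B=K\triangle\bigcup_{i\in J'}\{p_i,q_i\}\quad\text{for a non-empty }J'\subseteq J .$$

If $J'$ contained distinct $i,j$, then the six points with indices $0,i,j$ would form the generic instance of merge with base $K$, and $B$ would be its output. Merge is not free, so $|J'|=1$ and $B\in\mathcal C_J$.

The challenge $A_i$ is answered by deleting $i$. Hence $\nu(2m+2)\ge m$. ∎

## 5 UPPER BOUNDS

By Lemma 4 we may identify points that no premise separates. So assume that the premises separate all points, and let $|U|=n\ge2$. A set *cuts* $K$ if it contains some but not all points of $K$.

**Proposition 14** *For every type, $\nu(n)=O(n)$.*

**Proof** A shortest construction on $Q$ repeats no set, so it has at most 16 steps. By completeness and Lemma 4, every binary Boolean operation therefore costs at most 16.

Start from $U$, and repeatedly split a non-singleton part by a premise that cuts it. After $n-1$ splits, each using two operations, all singletons are constructed. The target takes at most $n-1$ further unions. ∎

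For the rest of this section, merge is free. At any stage of a construction, call a set *available* if it lies in the closure of the premises and the sets built so far. Call it *settled* if both it and its complement are available. Since $\sqcup$ is free, it suffices to make all singletons available.

**Lemma 15** *The settled sets form a Boolean algebra.*

**Proof** By Lemma 4, it suffices to show that $\mathcal E=\mathrm{cl}(\{x,\overline x,y,\overline y\})$ contains every subset of $Q$. The same lemma shows that $\mathcal E$ is invariant under flipping either coordinate.

If $\mathcal E$ contains a set of odd size, then it contains all singletons or all their complements. It then contains everything, by $\sqcup$ or $\sqcap$.

Otherwise, its only possible members besides $\emptyset,Q,x,\overline x,y,\overline y$ are $x\triangle y$ and its complement, which a flip exchanges. Then $\mathcal E$ is closed under complement but lacks $x\cap y$. This contradicts completeness. ∎

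The atoms of this algebra are called *cells*. The next lemma lets one complement step do the work of many.

**Lemma 16** *Let $A$ be settled, let $D_1,\dots,D_r$ be pairwise disjoint, and let every $A\triangle D_i$ be available. Then one complement step settles all $D_i$.*

**Proof** Let $D=\bigcup_iD_i$. Repeated merging makes $A\triangle\bigcup_{i\in J}D_i$ available for every $J$. Complement $A'=A\triangle D$, so that $A'$ is settled.

The sets $A'\triangle D_i=A\triangle(D-D_i)$ and $A'\triangle\overline D=\overline A$ are available, and $D_i\cap\overline D=\emptyset$. Merging them with base $A'$ gives $\overline A\triangle D_i$. Thus $A\triangle D_i$ is settled, and so is $D_i$ by Lemma 15. ∎

In particular, with $A=\emptyset$, one step settles any family of pairwise disjoint available sets.

If intersection is free, let $C(q)$ be the intersection of the premises that contain $q$, or $U$ if there are none. It is available. Write $p\preceq q$ if $p\in C(q)$. This is a partial order, and we fix a linear extension of it.

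**Proposition 17** *In type 2, $\nu(n)\le\lceil\log n\rceil$.*

**Proof** Every initial segment of the linear extension is a union of sets $C(q)$, and hence is available. Maintain a partition of $U$ into settled intervals, starting with $U$ itself. The first halves of all intervals are available and disjoint, so one step settles them all. After $\lceil\log n\rceil$ steps all intervals are singletons. ∎

**Proposition 18** *In type 3, $\nu(n)=O(\log^2n)$.*

**Proof** Assume that intersection is free. Maintain a partition of $U$ into settled *blocks*. For $p$ in block $K$, let $\mathrm{up}(p)=\{q\in K:p\preceq q\}$. Suppose that $|\mathrm{up}(p)|\le u$ for all $p$, where $u\ge2$. We reduce this bound to $\lfloor u/2\rfloor$ with at most $12\log n$ steps.

First we find a set $R\subseteq U$ such that, for every $p$:

- (a) $|R\cap\mathrm{up}(p)|<12\log n$;
- (b) if $|\mathrm{up}(p)|>\lfloor u/2\rfloor$, then $R$ contains one of the first $\lfloor u/2\rfloor$ elements of $\mathrm{up}(p)$ in the linear extension.

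Include each point independently with probability $\rho=\min(1,9\ln n/u)$. The expectation of $2^{|R\cap\mathrm{up}(p)|}$ is at most $e^{\rho u}\le n^9$, so (a) fails for $p$ with probability at most $n^{-3}$. Since $\lfloor u/2\rfloor\ge u/3$, the same bound holds for (b). As $2n\cdot n^{-3}<1$, a suitable $R$ exists.

Divide each block into classes according to the *label* $R\cap\mathrm{up}(p)$. We settle the classes in decreasing order of label size. Suppose that all classes with labels larger than $j\ge1$ are settled. The part $K'$ of block $K$ that lies outside those classes is then settled. The class in $K$ with a label $S$ of size $j$ equals

$$K'\cap\bigcap_{q\in S}C(q),$$

so it is available. One step settles all classes with label size $j$, in all blocks at once. The classes with empty label are settled at the end by Lemma 15.

Take the classes as the new blocks. If $|\mathrm{up}(p)|>\lfloor u/2\rfloor$ held before, let $r$ be the point of $R$ given by (b). Every $q\succeq p$ in the class of $p$ has $r$ in its label, so $q\preceq r$. Hence $q$ is among the first $\lfloor u/2\rfloor$ elements of the old $\mathrm{up}(p)$. This establishes the new bound.

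Starting from $u=n$, we reach $u=1$ after at most $\log n$ such phases. Then $\{q\}=K\cap C(q)$ is available for every $q$ in every block $K$. ∎

Types 4 and 5 share a first stage.

**Lemma 19** *For every $t\ge1$, at most $n/t$ complement steps ensure that $\min(|K\cap B|,|K-B|)<t$ for all cells $K$ and premises $B$. This remains true after further steps.*

**Proof** While some $K$ and $B$ violate the inequality, complement $B$. Consider $\sum_K\max(|K|/t-1,0)$. This sum is at most $n/t$ and never increases when cells split. It drops by 1 when a cell splits into two parts of size at least $t$. This bounds the number of steps. The inequality is inherited by subsets of $K$. ∎

**Proposition 20** *In type 4, $\nu(n)=O(\sqrt n)$.*

**Proof** Apply Lemma 19 with $t=\lceil\sqrt n\rceil$, and fix the resulting cells $K$. For each of them and each premise $B$, choose a smallest of the two sets $K\cap B$ and $K-B$, and call it the *minority*. It is *positive* in the first case and *negative* in the second. It has fewer than $t$ points.

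Maintain a settled remainder $K^\circ\subseteq K$, initially $K$. In a *positive round*, choose in every $K$ a maximal disjoint family of non-empty traces of positive minorities on $K^\circ$. Each has the form $K^\circ\cap B$, and is available by restriction. Settle them all in one step, and remove them from the remainders.

A *negative round* does the same with negative minorities. Their traces are $K^\circ-B$, and the complements $(K^\circ\cap B)\sqcup\overline{K^\circ}$ are available. So Lemma 16 applies with $A=U$.

By maximality, a round removes a point from every non-empty trace of its sign. After $t$ rounds of each sign, no premise cuts any $K^\circ$, so $|K^\circ|\le1$. Now $U$ is partitioned into settled parts with at most $t$ points each.

In every non-singleton part, take the trace of a premise that cuts it. These traces are available and disjoint, so one step splits all such parts. At most $t$ such steps produce singletons. The total is at most $n/t+3t$. ∎

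Without restriction, a premise cannot be treated separately in different cells. We compensate by choosing a common base at random.

**Proposition 21** *In type 5, $\nu(n)=O(n/\log n)$.*

**Proof** Let $t=\lceil n^{1/4}\rceil$ and $\ell=\lceil(\log n)/8\rceil$, and apply Lemma 19.

For a premise $B$, let $M(B)$ be the union of the current cells in which $B$ has a strict majority, and let $\delta(B)=B\triangle M(B)$. The set $\delta(B)$ meets exactly the cells that $B$ cuts, and occupies at most half of each. Its size is the least value of $|B\triangle A|$ over settled sets $A$, so this size never increases.

Repeat the following until all $\delta(B)$ are empty. At that point all cells are singletons.

*Case 1. Some premise cuts at least $\ell$ cells.* Complement it. The number of cells grows by at least $\ell$, so this case occurs at most $n/\ell$ times.

Otherwise $|\delta(B)|<\ell t$ for all premises $B$. Choose a maximal family $B_1,\dots,B_r$ of premises whose sets $\delta(B_i)$ are non-empty and pairwise disjoint.

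*Case 2. $r\ge t$.* A uniformly random union $A$ of cells agrees with $M(B_i)$ on all cells cut by $B_i$ with probability at least $2^{-\ell}$. Fix an $A$ for which this holds for at least $t2^{-\ell}$ indices $i$.

For these indices, $\delta(B_i)$ is disjoint from $A\triangle M(B_i)$. Merging $B_i$ and $A$ with base $M(B_i)$ therefore gives $A\triangle\delta(B_i)$. By Lemma 16, one step settles all these sets $\delta(B_i)$.

A cell that meets $j\ge1$ of them splits into at least $\max(2,j)$ cells, a gain of at least $j/2$. So the number of cells grows by at least $t2^{-\ell-1}$. This case occurs at most $2^{\ell+1}n/t$ times.

*Case 3. $r<t$.* Let $Z=\bigcup_i\delta(B_i)$, so that $|Z|<\ell t^2$. Complementing $B_1,\dots,B_r$ settles $Z$. While a cell inside $Z$ has two or more points, complement a premise that cuts it. After fewer than $t+\ell t^2$ steps in all, every subset of $Z$ is settled.

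Consider the sets $M(B)$ and $\delta(B)$ from before these steps. By maximality, each non-empty $\delta(B)$ meets $Z$. The set $M(B)\triangle(\delta(B)\cap Z)$ is now settled, and is strictly closer to $B$ than $M(B)$ was. So $\max_B|\delta(B)|$ has dropped, and this case occurs at most $\ell t$ times.

The total cost is at most

$$\frac nt+\frac n\ell+\frac{2^{\ell+1}n}{t}+\ell t\,(t+\ell t^2)=\frac n\ell+O(n^{7/8}).$$

This is $O(n/\log n)$. ∎

## 6 THE SIX RATES

**Theorem 22** *The symmetry complexity of a standard axiomatization is determined by its type as in Table 3, with absolute implied constants. Every type is attained by a finite standard axiomatization.*

**Table 3: Symmetry complexity of $\{\mathcal T,\mathcal W,\mathcal S_V\}\cup\mathfrak F$**

| Type | $s(n)$ | Example of $\mathfrak F$ |
|---|---|---|
| 1 | $1$ | $\{\mathcal U,\mathcal D\}$, giving $\mathfrak C_V$ |
| 2 | $\log n+O(1)$ | $\{\mathcal U,\mathcal I\}$ |
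| 3 | $\Theta(\log^2n)$ | $\{\mathcal U',\mathcal I\}$ |
| 4 | $\Theta(\sqrt n)$ | $\{\mathcal M,\mathcal R\}$ |
| 5 | $\Theta(n/\log n)$ | $\{\mathcal M,\mathcal R'\}$ |
| 6 | $\Theta(n)$ | $\{\mathcal U\}$, giving $\mathfrak U_V$ |

The additional set rules are listed in Table 4, where the common condition $X$ is omitted.

**Table 4: Further set rules**

| Rule | Premises | Side condition | Conclusion |
|---|---|---|---|
| $\mathcal I$ | $Y,Z$ | none | $Y\cap Z$ |
| $\mathcal U'$ | $Y,Z$ | $Y\cap Z=\emptyset$ | $YZ$ |
| $\mathcal R$ | $A,B,Y$ | $A\cap B=\emptyset$, $Y\subseteq AB$ | $A\cap Y$ |
| $\mathcal R'$ | $A,B,Y,Z$ | $A\cap B=Y\cap Z=\emptyset$, $AB=YZ$ | $A\cap Y$ |
| $\mathcal M$ | $A,B,Y,Z$ | $A\cap B=\emptyset$, $Y\cap Z\subseteq A\subseteq YZ\subseteq AB$ | $A\triangle Y\triangle Z$ |

**Proof** In type 1, Lemma 5(1) and (1) give $s(n)\le1$. Inferring $I(V|\emptyset)$ from no premises requires symmetry, so $s(n)=1$ for $n\ge1$. The other rates follow from (1), the lower bounds of Section 4 and the upper bounds of Section 5.

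Each example is complete, since it constructs intersections with the help of complements. With $B=\overline A$, the rule $\mathcal M$ is merge and $\mathcal R$ is restriction. It remains to check the types.

*Type 1.* Complement is free, since $\overline Y=U-Y$.

*Type 2.* Union and intersection are free. Chains that contain $\emptyset$ and $U$ are closed, so complement is not free.

*Type 3.* Merge is free by Lemma 5(3). The family $\{\emptyset,x\cap y,x,y,Q\}$ is closed, so union is not free.

*Type 4.* We show that $\{\emptyset,x,y,Q\}$ is closed. In any application, $A$ or $B$ is empty. So $\mathcal R$ yields $\emptyset$ or $Y$. For $\mathcal M$ with $A=\emptyset$, one of $Y,Z$ is empty and the conclusion is the other. For $\mathcal M$ with $B=\emptyset$, we have $A=YZ$. Then $Y$ and $Z$ are comparable, and the conclusion is the smaller one.

*Type 5.* We show that $\{\emptyset,x,\overline x,y,Q\}$ is closed. Applications that do not involve $y$ stay within $\{\emptyset,x,\overline x,Q\}$. If $y$ belongs to a pair that is required to be disjoint, then all premises and the conclusion are $\emptyset$ or $y$.

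The remaining case is $\mathcal M$ with $A,B\in\{\emptyset,x,\overline x,Q\}$ and, say, $Y=y$. The side condition makes $A\triangle Z$ disjoint from $A\triangle y$. The latter set meets both $x$ and $\overline x$, which forces $Z=A$. The conclusion is $y$.

*Type 6.* On the generic instance of $\sqcap$, the two inputs together with $\emptyset$ and $U$ form a family closed under union. So $\sqcap$ is not free, and neither is merge. ∎

The type of a finite standard axiomatization is computable: it suffices to form the closures of the generic instances in Table 2, which have at most six points.

**Corollary 23** *If a standard axiomatization has $s(n)=o(\log n)$, then $s(n)=1$ for all $n\ge1$. If its set rules have no side conditions, then its type is 1, 2 or 6.*

**Proof** The first claim is immediate from Theorem 22. For the second, suppose that merge is free and complement is not. Without side conditions, the cost-0 constructions of $\sqcup$ and $\sqcap$ can be run on all four points of $Q$. By monotonicity they produce $x\cup y$ and $x\cap y$. ∎

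Thus, allowing any sublogarithmic number of symmetry steps, anywhere in an inference, admits no more standard axiomatizations than allowing a single step.

Finally, we sharpen Theorem 4 of Koehler and Link (2014), whose example needs two applications, to the exact worst case.

**Theorem 24** *For $\mathfrak U_V$ we have $s(n)=n$ for all $n\ge3$. For $n\ge4$, some purely implied statement over $n$ variables needs at least $n-1$ applications of $\mathcal S_V$.*

**Proof** For the upper bound, identify points that no premise separates. List the resulting points $v_1,\dots,v_k$, where $k\le n$, by non-decreasing number of premises that contain them. For $i<j$, some premise then contains $v_j$ but not $v_i$.

Consequently, $\{v_i\}$ is the complement of the union of $\{v_1\},\dots,\{v_{i-1}\}$ and all premises that avoid $v_i$. This constructs all singletons at cost $k$ without using the constant $U$. The target is a union of singletons, and Lemma 3 gives $s(n)\le n$.

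For the lower bound, take $U=\{0,\dots,n-1\}$, the premises $U-\{i\}$ for $i\ge1$, and the target $\{0\}$, which is their intersection. For $n\ge3$ the target is neither a premise nor a constant. Its first occurrence in a construction cannot come from a union. It is therefore the complement of $U-\{0\}$, which already costs $n-1$ by Proposition 13. So the cost is at least $n$.

For the last claim, take this instance on $n-1$ points and add a variable that occurs in no statement. By Lemma 4, the cost is still at least $n-1$. The target is purely implied, because $Y\cap Z=Y-(Y-Z)$ can be inferred by $\mathcal D$. ∎

**Example 25** *Recall $V=\{a,b,e,r,s\}$ and $\Sigma=\{I(bs|a),I(br|a)\}$ from the introduction. The traces on $\{b,r,s\}$ form the instance above with three points. Hence every inference of $I(b|a)$ by $\mathfrak U_V$ applies symmetry at least three times.*

## 7 RELATED WORK

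The role of symmetry was first examined for multivalued dependencies, where the rule is called complementation. Biskup (1978) showed that it can be replaced by a single axiom that names the set of all attributes. Type 1 is the same phenomenon. Biskup (1980) introduced implication over undetermined universes, and inferences that postpone complementation to the last step. This line was continued by Biskup and Link (2011), transferred to SCI statements by Biskup, Hartmann, and Link (2012), and extended to incomplete variables by Koehler and Link (2014). These works ask whether the rule can be avoided or postponed. We are not aware of earlier asymptotic bounds on how often it is needed. By Link (2013, Theorem 8), SCI implication with incomplete variables coincides with implication of the multivalued dependencies with nulls of Lien (1982). Theorems 22 and 24 therefore hold for those dependencies as well.

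A construction is a Boolean circuit whose inputs are the premises, whose points are the inputs on which it must be correct, and whose cost is its number of negations. Markov (1958) showed that, when all monotone gates are free, a total function needs exactly $\lceil\log(d+1)\rceil$ negations. Here $d$ is the largest number of times the function drops from 1 to 0 along an increasing chain. Propositions 8 and 17 are versions of his argument. Nechiporuk (1962) studied other bases with gates of zero weight. Kochergin and Mikhailovich (2015) showed that Markov's formula holds up to an additive constant when negation is replaced by any finite non-empty set of non-monotone gates. Those results concern total gates, for which the rates $\log^2n$, $\sqrt n$ and $n/\log n$ do not occur in our setting, by Corollary 23.

Sets of partial Boolean functions generate strong partial clones, of which there are uncountably many; see Schölzel (2014). Sections 3 to 5 show that, when the free gates are complete together with negation and constants, the worst-case number of negations for functions specified on $n$ inputs has only six possible rates.

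Two ideas in the upper bounds are borrowed. Partitioning an order by comparability with random pivots, as in Proposition 18, is used in parallel reachability algorithms [Fineman (2018); Jambulapati, Liu, and Sidford (2019)]. The random choice in Case 2 of Proposition 21 follows the usual probabilistic proof of the covering lemma of Hansel (1964).

## 8 CONCLUSION

The dependence of an inference on the underlying set of variables can be measured by how often it applies the symmetry rule. For standard axiomatizations of SCI statements with incomplete random variables, this measure has exactly six possible growth rates. The two axiomatizations of Koehler and Link sit at the extremes, with worst cases $1$ and $n$. No standard axiomatization lies strictly between a single application and logarithmically many, and side conditions are responsible for all three rates strictly between $\log n$ and $n$.

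The classification does not cover side conditions that test cardinalities, or rules other than weak union that relate different conditions. The latter are needed when variables are complete, and the possible rates in that setting remain open.
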